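# What Weight Decay Learns in Deep Residual Networks: Circuit Depth and Sharp Sample Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight decay steers a residual network toward functions that it can represent with small weights. Which functions these are has been understood only for linear networks, and in part when the penalty on the residual branches vanishes. We answer the question for ReLU residual networks that classify points of the hypercube, under an arbitrary input distribution. Suppose that the $L$ branches are scaled by $1/L$ and that there are $L^\alpha$ samples, where $\frac{2(k-1)}{k+1}<\alpha<\frac{2k}{k+2}$. We prove that minimizers of the weight-decay objective learn a family of targets *if and only if* polynomial-size networks with $k$ hidden layers approximate it. For unscaled branches, we prove that the representation cost of a Boolean function lies between its circuit depth and the square of its circuit depth, up to constant factors and an additive logarithm. As an application, learning the inner product function with $1/L$ scaling takes $\tilde\Theta(L^{2/3})$ samples in dimension $\Theta(\log L)$, while polylogarithmically many suffice without the scaling.

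## 1 Introduction

An overparameterized network can fit its training set in many ways, so its test error depends on which fit the learning rule selects. Under weight decay, the selection is governed by the *representation cost*, the least squared weight norm needed to compute a function. For one hidden layer this cost is a variation norm and is well understood (Neyshabur et al., 2015; Savarese et al., 2019; Ongie et al., 2020). For very deep networks without skip connections, Jacot (2023) bounded the cost per layer between the Jacobian rank and the bottleneck rank of the function.

Most deep networks now have skip connections (He et al., 2016), which make the identity map free. Boix-Adserà (2025) asked what the inductive bias of such networks is. He weighted the penalty on the branches by a parameter $\lambda$ and computed the cost of *linear* residual networks for every $\lambda$. For ReLU networks he bounded the rescaled cost between the same two ranks in the limit $\lambda\to0$.

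This leaves the nonlinear problem open in the usual settings. A uniform penalty corresponds to $\lambda=1$ for unscaled branches, and to $\lambda=\sqrt L$ or $\lambda=L$ for the common depth-dependent scalings. Moreover, both ranks are at most one for every scalar function, so they cannot tell one binary classification problem from another.

### 1.1 Our Contributions

We study minimizers of the weight-decay objective for ReLU residual networks with branch scale $\theta=1/\lambda\le1$, inputs in $\{\pm1\}^d$, and $n$ samples. Put
$$\alpha_k=\frac{2(k-1)}{k+1},\qquad\text{so that}\qquad(\alpha_1,\alpha_2,\alpha_3,\alpha_4,\dots)=\left(0,\tfrac23,1,\tfrac65,\dots\right).$$

1. **The sample size determines the usable depth.** Targets with $k$ hidden layers are learned once $n\gg\lambda^{\alpha_k}$. While $n\ll\lambda^{\alpha_{k+1}}$, the learned function is close to a network with $k$ hidden layers, whatever the data and the penalty coefficient. These thresholds match for every $k$ and give an exact description of the learnable targets (Corollary 3.6).
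2. **The cost measures circuit depth.** At $\lambda=1$, a Boolean function of circuit depth $\Delta$ has cost between $\Omega(\Delta)-\log d$ and $O(\Delta^2+\log d)$. Quasi-polynomially many samples learn exactly the targets that circuits of polylogarithmic depth approximate (Theorem 3.5 and Corollary 3.7).
3. **Depth can cost samples.** For an explicit target, the sample complexity is $\lambda^{2/3}$ up to factors polynomial in $d$ (Corollary 3.8).

All three results are unconditional. They concern near-global minimizers, and we make no claim that gradient descent finds them. For the hinge loss, the first threshold in item 1 is $\lambda^{1/2}$ instead of $\lambda^0$.

### 1.2 Additional Related Work

The closest statistical result is that of Parkinson et al. (2024). They showed that weight decay with two hidden layers can need exponentially fewer samples than with one, and that there is no separation in the reverse direction. We fix a single residual architecture and identify the depth that it uses at each sample size. Ongie and Parhi (2026) study the function spaces induced by weight decay in networks without skip connections. Jacot (2025) relates a specially weighted norm on residual networks to circuit *size*, whereas we find that the ordinary norm is tied to circuit *depth*. Veit et al. (2016) observed empirically that short paths dominate in trained residual networks.

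Generalization bounds for residual networks with little or no dependence on depth appear in Frei et al. (2019), E et al. (2020) and Marion (2023). We use the estimate of Frei et al. that a product of residual blocks is bounded by the exponential of the total branch strength. Our Rademacher recursion is of the type used by E et al.

Several other tools have earlier sources. Barron and Klusowski (2018) sparsified networks of bounded path variation by sampling. We use a multilevel scheme (Giles, 2008), in the nested form known from multilevel Picard iteration (E et al., 2019). Our Boolean simulation uses signed digits (Avizienis, 1961), processed from the most significant end (Trivedi and Ercegovac, 1977). Bubeck et al. (2020) showed that total weight about $\sqrt n$ memorizes $n$ well-dispersed points. The correlation bound for inner product follows Hajnal et al. (1993).

## 2 Network Architecture and Optimization Problem

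Throughout, $d\ge2$, $\sigma(z)=\max(0,z)$, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes an absolute constant that may change between occurrences. A residual network with $L$ blocks computes
$$h_0=W_0x+c_0,\qquad h_l=h_{l-1}+\theta\sum_{j}u_{l,j}\,\sigma(w_{l,j}^\top h_{l-1}+b_{l,j})+c_l,\qquad f_W(x)=v^\top h_L+c.$$
The dimension of $h_l$ and the number of units per block are finite but arbitrary. Biases are not penalized, and the cost of the network is
$$\mathcal C(W)=\frac12\Big(\|W_0\|_F^2+\|v\|^2+\sum_{l,j}\big(\|u_{l,j}\|^2+\|w_{l,j}\|^2\big)\Big).$$
We assume $0<\theta\le1$ and write $\lambda=1/\theta$. Absorbing $\sqrt\theta$ into each $u_{l,j}$ and $w_{l,j}$ turns $\mathcal C$ into the cost that Boix-Adserà (2025) assigns to depth-two blocks with parameter $\lambda$. For $f^*:\{\pm1\}^d\to\{\pm1\}$, let $R_\lambda(f^*)$ be the infimum of $\mathcal C(W)$ over networks of any depth that equal $f^*$ on the cube.

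Given i.i.d. samples $(x^i,y^i)_{i=1}^n$ from $\mathcal D$ and a loss $\ell$, define
$$\mathcal E_S(f)=\frac1n\sum_i\ell(y^if(x^i)),\qquad \mathcal E_{\mathcal D}(f)=\mathbb E\,\ell(yf(x)),\qquad J(W)=\mathcal E_S(f_W)+\mu\,\mathcal C(W),$$
where $\mu>0$ is the weight-decay coefficient.

Call $f$ *normalized* if $\min f\le1$ and $\max f\ge-1$ on the cube. For the losses below, any $f$ can be normalized by shifting its output bias, without increasing the loss on any example. A **solution** is a normalized network with $L$ blocks such that $J(W)\le\inf J+\mu$. Solutions always exist, and they include all normalized global minimizers.

We compare with two other models. A *plain network* with $k$ hidden layers is
$$g(x)=a^\top\sigma\big(V_k\cdots\sigma(V_1x+b_1)\cdots+b_k\big)+c.$$
Its *size* is the maximum of $d$, its widths, and the absolute values of the entries of $V_1,\dots,V_k,a$. A *circuit* consists of AND and OR gates of fan-in two, applied to literals and constants. We write $\operatorname{cd}(f^*)$ for the least depth of a circuit that computes $f^*$.

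## 3 Main Theory

We need two assumptions. Neither restricts the distribution of $x$ on the cube.

**Assumption 3.1.** Under $\mathcal D$, $x\in\{\pm1\}^d$ and $y=f^*(x)$ for some $f^*:\{\pm1\}^d\to\{\pm1\}$.

**Assumption 3.2.** The loss is $\ell(z)=\min\{\Lambda,\max(0,1-z)\}$, where $\Lambda=1$ (the ramp loss) or $\Lambda=\infty$ (the hinge loss).

Both risks bound the classification error from above. We begin with the number of samples that suffices to compete with $k$ hidden layers.

**Theorem 3.3.** Let $k\ge1$ and $\varepsilon,\delta\in(0,1)$. Suppose that a plain network $g$ with $k$ hidden layers and size at most $M$ has $\mathcal E_{\mathcal D}(g)\le\varepsilon$, and that $L\ge Ck\log(kM)$. There is a coefficient $\mu$, depending only on $k,M,\lambda,\varepsilon$, with the following property. If
$$\frac{n}{\log(2\lambda n/\delta)}\ \ge\ \frac{(kM)^{Ck}}{\varepsilon^2}\Big(\lambda^{\alpha_k}+\min\{\Lambda,\sqrt\lambda\}\Big),$$
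then with probability at least $1-\delta$, every solution satisfies $\mathcal E_{\mathcal D}(f_W)\le20\varepsilon$.

The converse holds for every sample and every $\mu$, so it also covers a coefficient tuned on the data.

**Theorem 3.4.** Let $\varepsilon\in(0,1)$, and let $W$ be a solution for any sample of size $n$ and any $\mu>0$.

(i) If $k\ge1$ and $n\le\varepsilon^2(4d)^{-5}\lambda^{\alpha_{k+1}}$, then some plain network $g$ with $k$ hidden layers and size at most $(2^kd\lambda/\varepsilon)^C$ satisfies $\mathbb E_{\mathcal D}|f_W(x)-g(x)|\le\varepsilon$.

(ii) If $L\ge C\log(dn)$, then some circuit of depth at most $C\log(dn\lambda/\varepsilon)$ has classification error at most $2\mathcal E_{\mathcal D}(f_W)+\varepsilon$.

Part (ii) reflects a property of the representation cost itself.

**Theorem 3.5.** Every $f^*:\{\pm1\}^d\to\{\pm1\}$ satisfies
$$\frac{\operatorname{cd}(f^*)}{C}-\log(d\lambda)\ \le\ \frac{R_\lambda(f^*)}{\lambda}\ \le\ C\big(\operatorname{cd}(f^*)^2+\log d\big).$$

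We do not know whether the square is necessary. Polynomial-size majority circuits of constant depth have $R_1=O(\log d)$ by Lemma 4.2 below. A family with $\operatorname{cd}=O(\log d)$ and $R_1=\omega(\log d)$ would therefore separate non-uniform $\mathsf{TC}^0$ from $\mathsf{NC}^1$.

To combine Theorems 3.3 and 3.4, consider a family $(\mathcal D_d)$ with one distribution in each dimension.

- The family is **$k$-approximable** if for every $c>0$ there is a $p$ such that, for all large $d$, some plain network with $k$ hidden layers and size at most $d^p$ has risk at most $d^{-c}$.
- Weight decay *reaches risk $\varepsilon$* if, for some $\mu$, with probability at least $2/3$ every solution has risk at most $\varepsilon$.
- The family is **$\alpha$-learnable** if for every $c>0$, every sufficiently large integer $p$, and all large $d$, weight decay reaches risk $d^{-c}$ with $L=d^p$, $\theta=1/L$ and $n=\lceil L^\alpha\rceil$.

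**Corollary 3.6.** Let $k\ge1$ and $\alpha_k<\alpha<\alpha_{k+1}$. For the hinge loss, assume also that $\alpha>1/2$. Then a family is $\alpha$-learnable if and only if it is $k$-approximable.

Thus a second hidden layer becomes available at $L^{2/3}$ samples, a third at $L$ samples, and a fourth at $L^{6/5}$ samples. The thresholds accumulate at $L^2$. Without branch scaling, the picture is as follows.

**Corollary 3.7.** Let $\theta=1$ and $L\ge d$. The following are equivalent.

(a) For every $c$ there is a $p$ such that, for all large $d$, weight decay reaches risk $d^{-c}$ with at most $\exp(\log^pd)$ samples.

(b) For every $c$ there is a $p$ such that, for all large $d$, some circuit of depth at most $\log^pd$ has error at most $d^{-c}$.

If (a) holds with $d^p$ samples, then (b) holds with depth $O(\log d)$. Every $k$-approximable family satisfies (a) with $d^p$ samples.

Whether all the classes in Corollary 3.6 are distinct is a depth-separation question that meets known barriers (Vardi and Shamir, 2020). At the first threshold we can give an explicit example. For $d=2m$, identify $x$ with $(a,b)\in\{0,1\}^m\times\{0,1\}^m$.

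**Corollary 3.8.** Let $x$ be uniform, $f^*(x)=(-1)^{\langle a,b\rangle}$, and $\ell$ the hinge loss. Let $d$ be sufficiently large, $\lambda\le2^{d/10}$, and $L\ge C\log d$.

(i) If $n\le(4d)^{-6}\lambda^{2/3}$, then every solution, for every $\mu$, has risk at least $1/2$.

(ii) If $n\ge d^C\lambda^{2/3}$, then weight decay reaches risk $1/100$.

With $d=\Theta(\log L)$, the sample complexity is $\tilde\Theta(L^{2/3})$ for $\theta=1/L$ and $\tilde\Theta(L^{1/3})$ for $\theta=1/\sqrt L$. It is polylogarithmic in $L$ for $\theta=1$.

Unbounded width is not essential. The proofs of Theorems 3.3 and 3.4 compare a solution with only two explicit networks, so they apply at any fixed widths of at least $(n+1)d+kM$.

## 4 Proof Sketch of the Main Theory

We state six lemmas and then explain how they fit together. Appendix A derives the main results from them, and Appendix B proves them.

Let $\sigma_\beta(z)=\sigma(z+\beta)-\sigma(\beta)$, which is 1-Lipschitz and vanishes at zero. Define classes of functions on the cube by
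$$\mathcal G_0=\{x\mapsto w^\top x:\|w\|_1\le1\},\qquad \mathcal G_k=\operatorname{conv}\{\pm\sigma_\beta\circ g:\ g\in\mathcal G_{k-1},\ |\beta|\le1\}.$$
All these functions are bounded by one. Write $T_k(t)=\sum_{i>k}t^i/i!$. To a cost level $\rho\ge1$ we attach the quantities
$$t=\rho/\lambda,\qquad P=\sqrt d\,\rho\,e^{t},\qquad H=\sqrt d\,\rho\,t\,e^{2t}.\tag{1}$$

The first lemma bounds the contribution of paths that pass through more than $k$ branches. It does not depend on $L$ or on the widths.

**Lemma 4.1 (Truncation).** If $\mathcal C(W)\le\rho$, then $|f_W(x)-f_W(0)|\le P$ on the cube. For every $k\ge1$ there is a $g\in\mathcal G_k$ such that, on the cube,
$$|f_W(x)-f_W(0)-Pg(x)|\le\sqrt d\,\rho\,T_k(t).$$

In the other direction, consider a plain network, and let $V_{i,j}$ be row $j$ of $V_i$. Set $N_i=\sum_j\|V_{i,j}\|$ for $i<k$, and $N_k=\sum_j|a_j|\,\|V_{k,j}\|$.

**Lemma 4.2 (Simulation).** Let $Q\ge\max\{1,\sqrt d\,k^k\prod_iN_i\}$. On the cube, the plain network is computed by a residual network with

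(a) $k$ blocks and cost at most $2Q^{1/(k+1)}\lambda^{k/(k+1)}$, and by one with

(b) $k+\lceil\log_2Q\rceil$ blocks and cost at most $\lambda(3+\log_2Q)$.

For a network of size at most $M$, one may take $Q=(kM^4)^k$.

Every sample can be memorized by a single block, and this limits what a solution will spend.

**Lemma 4.3 (Cost of solutions).** Every solution has $\mathcal C(W)\le4d\lambda^{1/2}n^{1/4}$. If $L\ge C\log(dn)$, it also has $\mathcal C(W)\le C\lambda\log(dn)$.

For generalization, the leading term must scale with $\rho^2/\lambda$. A bound proportional to $\rho$ would give the wrong thresholds.

**Lemma 4.4 (Generalization).** Let $\iota=d\log(2dPn)+\log(1/\delta)$. With probability at least $1-\delta$, every normalized network with $\mathcal C(W)\le\rho$ satisfies
$$\mathcal E_{\mathcal D}(f_W)\le6\,\mathcal E_S(f_W)+CH\sqrt{\iota/n}+C\min\{\Lambda,dP\}\,\iota/n.$$

The last two lemmas turn bounds on norms into bounds on size and depth.

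**Lemma 4.5 (Sparsification).** Let $g\in\mathcal G_k$ with $k\ge1$, and let $\eta\in(0,1)$. There is a random plain network $Y$ with $k$ hidden layers and size at most $d(2^k/\eta)^C$ such that $\mathbb E|Y(x)-g(x)|\le\eta$ for every $x$ in the cube.

**Lemma 4.6 (Parallel evaluation).** Let $\mathcal C(W)\le\rho$ and $\eta\in(0,1)$. There is a random circuit $\Gamma$ of depth at most $C(\rho/\lambda+\log(d\lambda/\eta))$ such that $\mathbb P(\Gamma(x)\ne\operatorname{sign}f_W(x))\le\eta$ for every $x$ in the cube with $|f_W(x)|\ge1/2$.

*Proof sketch of Theorems 3.3 and 3.4(i).* Ignore factors polynomial in $d$, $M$ and $1/\varepsilon$. By Lemma 4.2, a network with $k$ hidden layers costs $\rho\approx\lambda^{k/(k+1)}$. Lemma 4.4 then asks for $(\rho^2/\lambda)^2=\lambda^{\alpha_k}$ samples.

Conversely, by Lemma 4.1, paths through $k$ or more branches contribute about $\rho(\rho/\lambda)^k$. They are negligible unless $\rho\gtrsim\lambda^{k/(k+1)}$. A solution never pays more than the price of memorization, $\lambda^{1/2}n^{1/4}$, which reaches that level exactly at $n=\lambda^{\alpha_k}$.

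*Proof sketch of Theorems 3.4(ii) and 3.5.* Take $\lambda=1$. A network of cost $\rho$ can be truncated at $k=O(\rho+\log d)$ branches. Sampling every layer to full precision would give a formula of depth $O(k^2)$. We instead use many samples at low precision and few at high precision, which gives depth $O(k)$. Processing digits from the most significant end converts the formula to a circuit with only a constant factor more depth. For the upper bound on the cost, we unfold a circuit into a plain network and apply Lemma 4.2(b).

## 5 Conclusions

Under weight decay, the depth that a residual network uses is set by a comparison between the cost of composing branches and the cost of memorizing the sample. With $1/L$ scaling, this comparison determines the learnable targets at every non-threshold exponent $\alpha\in(0,2)$ for the ramp loss, and at every such exponent above $1/2$ for the hinge loss. Without scaling, the cost is polynomially related to circuit depth.

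The threshold exponents themselves remain open, as does the exact class learnable from polynomially many samples at $\theta=1$. We have placed that class between the approximate versions of $\mathsf{TC}^0$ and $\mathsf{NC}^1$.

## Appendix A: Proofs of Main Theorems and Corollaries

A block with zero weights is free, so a construction with at most $L$ blocks is available at depth $L$.

### A.1 Proof of Theorem 3.3

Let $Q=(kM^4)^k\ge16$, and set
$$\rho_0=\min\big\{2Q\lambda^{k/(k+1)},\ \lambda(3+\log_2Q)\big\},\qquad\mu=\frac{\varepsilon}{\rho_0+1}.$$
We may assume that $g$ is normalized. Its Lipschitz constant is at most $\prod_iN_i$, so $|g|\le1+2Q$ on the cube. Hoeffding's inequality and the condition on $n$ give $\mathcal E_S(g)\le2\varepsilon$ with probability at least $1-\delta/2$.

By Lemma 4.2, $g$ is computed at cost at most $\rho_0$. Every solution therefore has
$$J(W)\le2\varepsilon+\mu(\rho_0+1)=3\varepsilon.$$
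It follows that $\mathcal E_S(f_W)\le3\varepsilon$ and $\mathcal C(W)\le3(\rho_0+1)\le\rho:=6\rho_0$.

The two terms in $\rho_0$ give $\rho\le12Q\lambda^{k/(k+1)}$ and $e^{\rho/\lambda}\le Q^C$. Hence
$$H\le Q^C\lambda^{\alpha_k/2},\qquad dP\le Q^C\lambda^{k/(k+1)},\qquad\iota\le Q^C\log(2\lambda n/\delta).$$
Lemma 4.4, with confidence parameter $\delta/2$, yields
$$\mathcal E_{\mathcal D}(f_W)\le18\varepsilon+Q^C\sqrt{\frac{\lambda^{\alpha_k}\log(2\lambda n/\delta)}n}+Q^C\min\{\Lambda,\lambda^{k/(k+1)}\}\frac{\log(2\lambda n/\delta)}n.$$
The exponent $k/(k+1)$ equals $1/2$ for $k=1$ and is at most $\alpha_k$ for $k\ge2$. The condition on $n$ thus makes each of the last two terms at most $\varepsilon$. ∎

### A.2 Proof of Theorem 3.4

(i) By Lemma 4.3 we may take $\rho=4d\lambda^{1/2}n^{1/4}$. The hypothesis on $n$ gives
$$\rho\le\varepsilon^{1/2}(4d)^{-1/4}\lambda^{(k+1)/(k+2)}\le\lambda.$$
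So $t\le1$, $1\le P\le e\sqrt d\,\lambda$, and $T_k(t)\le t^{k+1}$. Lemma 4.1 provides $g_0\in\mathcal G_k$ with
$$|f_W(x)-f_W(0)-Pg_0(x)|\le\frac{\sqrt d\,\rho^{k+2}}{\lambda^{k+1}}\le\sqrt d\,\varepsilon^{3/2}(4d)^{-3/4}\le\frac\varepsilon2.\tag{2}$$
Apply Lemma 4.5 to $g_0$ with $\eta=\varepsilon/(2P)$. Averaging over $x$ shows that some realization $Y$ has $\mathbb E_{\mathcal D}|Y-g_0|\le\eta$. The network $g=f_W(0)+PY$ has the required size and accuracy.

(ii) Apply Lemma 4.6 with $\eta=\varepsilon$ and $\rho=C\lambda\log(dn)$, as Lemma 4.3 permits. Since $\ell(z)\ge1/2$ for $z\le1/2$, we have $\mathbb P(yf_W(x)<1/2)\le2\mathcal E_{\mathcal D}(f_W)$. On every other example, $\Gamma$ errs with probability at most $\varepsilon$. Some realization of $\Gamma$ therefore has the stated error. ∎

### A.3 Proof of Theorem 3.5

For the lower bound, take a network that computes $f^*$ at cost at most $\rho=R_\lambda(f^*)+1$. Draw $8d+1$ independent circuits from Lemma 4.6 with $\eta=1/4$. By Hoeffding's inequality, their majority errs at a given $x$ with probability at most $e^{-(8d+1)/8}<2^{-d}$. Some draw is thus correct on the whole cube. The majority adds depth $O(\log d)$, by Lemma B.2 applied to a balanced sum.

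For the upper bound, let $k=\max\{1,\operatorname{cd}(f^*)\}$. Unfold an optimal circuit into a complete binary tree of depth $k$. On $\{0,1\}$,
$$a\wedge b=\sigma(a+b-1),\qquad a\vee b=1-\sigma(1-a-b).$$
These identities give a plain network for $f^*$ with $k$ hidden layers, size at most $\max\{d,2^k\}$, and $N_i\le2^{k+1}$. Lemma 4.2(b) applies with $\log_2Q\le C(k^2+\log d)$. ∎

### A.4 Proof of Corollary 3.6

Fix $c$ and put $\varepsilon=d^{-c-1}$. Here $\lambda=L=d^p$.

Suppose that the family is $k$-approximable. Then risk $\varepsilon$ is attained at size $M=d^{p_0}$, where $p_0$ does not depend on $p$. The exponent $\alpha$ exceeds $\alpha_k$, and it exceeds $1/2$ when $\Lambda=\infty$. For every sufficiently large $p$ and all large $d$, the value $n=\lceil L^\alpha\rceil$ therefore meets the conditions of Theorem 3.3 with $\delta=1/3$. The resulting risk is $20\varepsilon\le d^{-c}$.

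Conversely, suppose that the family is $\alpha$-learnable. Since $\alpha<\alpha_{k+1}$, we can fix $p$ so large that, for all large $d$, weight decay reaches risk $\varepsilon$ and $n\le\varepsilon^2(4d)^{-5}L^{\alpha_{k+1}}$. Apply Theorem 3.4(i) to a solution of risk at most $\varepsilon$. As $\ell$ is 1-Lipschitz, we obtain a plain network with $k$ hidden layers, polynomial size, and risk at most $2\varepsilon\le d^{-c}$. ∎

### A.5 Proof of Corollary 3.7

For large $d$, the assumption $L\ge d$ implies every polylogarithmic lower bound on $L$. Theorem 3.4(ii), with risk and $\varepsilon$ both equal to $d^{-c-1}$, shows that (a) implies (b). It gives depth $O(\log d)$ when $n$ is polynomial.

Now assume (b). As in A.3, a circuit of depth $k\le\log^pd$ is a $\pm1$-valued plain network of size $M\le\max\{d,2^k\}$. Its risk is at most twice its error. Since $(kM)^{Ck}$ is quasi-polynomial, Theorem 3.3 gives (a). For constant $k$ and polynomial $M$, the same factor is polynomial. ∎

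### A.6 Proof of Corollary 3.8

For integers $r\ge1$ and $0\le z\le r$,
$$(-1)^z=1-2\sigma(z)+4\sum_{j=1}^{r-1}(-1)^{j-1}\sigma(z-j).\tag{3}$$
Taking $z=\sum_i\sigma(a_i+b_i-1)$ shows that $f^*$ is a plain network with two hidden layers and size at most $\max\{d,4\}$. Since $\log\lambda\le d$, Theorem 3.3 gives (ii).

For (i), we first show that $|\mathbb E[yg_0(x)]|\le13\cdot2^{-d/8}$ for all $g_0\in\mathcal G_1$. By convexity it suffices to take $g_0=\sigma_\beta(p(a)+q(b))$ with $|p|,|q|\le1$.

Let $N=\lceil2^{m/4}\rceil$, and round $p$ to a multiple of $1/N$ in $[-1,1]$. This changes $g_0$ by at most $1/N$. It also writes the result as a sum of at most $3N$ products $\varphi(a)\psi(b)$ with $|\varphi|\le1$ and $|\psi|\le2$. The Hadamard matrix $((-1)^{\langle a,b\rangle})$ has operator norm $2^{m/2}$, so each product has correlation at most $2\cdot2^{-m/2}$ with $y$. The total is at most $1/N+6N2^{-m/2}\le13\cdot2^{-m/4}$.

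Now use (2) with $k=1$ and $\varepsilon=1/2$. Normalization gives $|f_W(0)|\le1+P$. Also $\mathbb Ey=2^{-m}$ and $P\le e\sqrt d\,2^{d/10}$. Hence, for large $d$,
$$\mathbb E[yf_W(x)]\le(1+P)2^{-m}+13P\,2^{-d/8}+\tfrac14\le\tfrac12.$$
The hinge risk is at least $1-\mathbb E[yf_W(x)]$. ∎

## Appendix B: Proofs of Key Lemmas

### B.1 Proof of Lemma 4.1: truncation

Put $z_l=h_l(x)-h_l(0)$ and $\beta_{l,j}=w_{l,j}^\top h_{l-1}(0)+b_{l,j}$. Then
$$z_l=W_0x+\theta\sum_{r\le l}\sum_ju_{r,j}\,\sigma_{\beta_{r,j}}(w_{r,j}^\top z_{r-1}).\tag{4}$$
Let $s_r=\theta\sum_j\|u_{r,j}\|\|w_{r,j}\|$, $t_l=\sum_{r\le l}s_r$, and $B=\sqrt d\,\|W_0\|_F$. The AM–GM inequality gives $t_L\le t$ and $\|v\|\|W_0\|_F\le\rho$. We have
$$\|z_l\|\le B\prod_{r\le l}(1+s_r)\le Be^{t_l},$$
which proves the first claim. We will also use that, for nondecreasing $\varphi$,
$$\sum_{r\le l}s_r\varphi(t_{r-1})\le\int_0^{t_l}\varphi(\tau)\,d\tau.\tag{5}$$

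Set $z^{(-1)}_l=0$. Define $z^{(k)}_l$ by the right side of (4), with $z^{(k-1)}_{r-1}$ in place of $z_{r-1}$. Then
$$\|z_l-z_l^{(k)}\|\le\sum_{r\le l}s_r\|z_{r-1}-z_{r-1}^{(k-1)}\|.$$
Since $T_{-1}=\exp$ and $\int_0^\tau T_{k-1}=T_k(\tau)$, induction and (5) give $\|z_l-z_l^{(k)}\|\le B\,T_k(t_l)$.

We claim that $w^\top z_l^{(k)}\in\|w\|Be^{t_l}\mathcal G_k$ for all $w$ and all $k\ge0$. The classes $\mathcal G_k$ are convex and symmetric. They are nested, because $\sigma_1$ is the identity on $[-1,1]$.

On an interval $[-b,b]$, the function $\sigma_\beta$ is unchanged when $\beta$ is clipped to $[-b,b]$. Also $\sigma_\beta(bz)=b\,\sigma_{\beta/b}(z)$ for $b>0$. Thus $g\in b\,\mathcal G_{k-1}$ implies $\sigma_\beta\circ g\in b\,\mathcal G_k$ for every real $\beta$.

The claim holds for $k=0$, since $\|W_0^\top w\|_1\le B\|w\|$. In the inductive step, the coefficients sum to at most
$$\|w\|B\Big(1+\sum_{r\le l}s_re^{t_{r-1}}\Big)\le\|w\|Be^{t_l}.$$
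The lemma follows with $g=v^\top z_L^{(k)}/P$. ∎

### B.2 Proof of Lemma 4.2: simulation

By homogeneity, a unit that adds $p\,\sigma(q^\top h+b)$ to the state can be realized with $\|u\|^2=\|w\|^2=\lambda\|p\|\|q\|$. It then costs $\lambda\|p\|\|q\|$.

If some $N_i=0$, then $g$ is constant and costs nothing. Otherwise fix $A,s>0$ and put $\tau_i=s/(kN_i)$. Divide the state into a slot for $x$, a slot for each of the first $k-1$ hidden layers, and one output coordinate. Let $W_0$ write $\sqrt{A/d}\,x$ into the first slot, so that $\|W_0\|_F^2=A$.

Block $i$ reads the preceding slot through the rows of $V_i$, with the biases scaled by the amplitude of that slot. For $i<k$ it writes $\tau_i$ times its activations into the next slot. Block $k$ writes $\tau_k$ times their $a$-weighted sum into the output coordinate. Each block costs $\lambda\tau_iN_i=\lambda s/k$. The output coordinate now holds
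$$\frac{\sqrt A\,s^k}{\sqrt d\,k^k\prod_iN_i}\,\big(g(x)-c\big).$$

Append $r$ blocks that each double this coordinate. Each uses one unit, kept active on the cube by a large bias that $c_l$ cancels, and each costs $\lambda$. If $2^rAs^k\ge Q$, then a readout with $\|v\|^2\le A$ recovers $g$. The total cost is at most $A+\lambda(s+r)$.

For (a), take $r=0$, $s=(Q/\lambda)^{1/(k+1)}$ and $A=\lambda s$. For (b), take $A=s=1$ and $r=\lceil\log_2Q\rceil$. Finally, size at most $M$ implies $N_i\le M^{7/2}$ and $\sqrt d\le M^{1/2}$. ∎

### B.3 Proof of Lemma 4.3: cost of solutions

Let $F$ equal $f^*$ on the sample points and zero elsewhere. Expand it in parities as $F=\sum_I\hat F_I\chi_I$. Parseval's identity gives $\sum_I\hat F_I^2\le n2^{-d}$, so $\sum_I|\hat F_I|\le\sqrt n$ by Cauchy–Schwarz. By Carathéodory's theorem, the $n$ labels are also fitted by a combination of at most $n+1$ parities with the same bound on the coefficients.

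Apply (3) with $z=\sum_{i\in I}(1-x_i)/2$. It expresses each parity with one hidden layer, at most $d$ units, and $N_1\le2d^{3/2}$. We obtain a plain network with $k=1$ and zero training loss, for which $Q=2d^2\sqrt n$ is admissible.

If $W'$ simulates this network, then every solution satisfies $\mu\,\mathcal C(W)\le J(W')+\mu$. That is, $\mathcal C(W)\le\mathcal C(W')+1$. The two parts of Lemma 4.2 give the two claims. ∎

### B.4 Proof of Lemma 4.4: generalization

Let $\xi_i$ be independent uniform signs, let $\hat{\mathbb E}$ denote the sample mean, and let $\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\xi_if(x^i)$. We use three standard facts.

- **Contraction** (Ledoux and Talagrand, 1991, Section 4.2). For 1-Lipschitz $\varphi_i$ and bounded $A\subset\mathbb R^n$, $\mathbb E\sup_{a\in A}\sum_i\xi_i\varphi_i(a_i)\le\mathbb E\sup_{a\in A}\sum_i\xi_ia_i$. If $\varphi_i(0)=0$, the same holds with absolute values around both sums and a factor 2 on the right.
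- **Uniform convergence** (Mohri et al., 2018, Theorem 3.3). For a class with values in $[0,b]$, with probability at least $1-\delta'$, all its members satisfy $\mathbb Ef\le\hat{\mathbb E}f+2\mathfrak R_n+b\sqrt{\log(1/\delta')/(2n)}$.
- **Chernoff's bound.** For $Z\in[0,b]$, with probability at least $1-\delta'$, $\mathbb EZ\le2\hat{\mathbb E}Z+2b\log(1/\delta')/n$.

Write $f_W=a+r$, where $a(x)=f_W(0)+v^\top W_0x$ is affine and $r=v^\top(z_L-W_0x)$. Let $\mathcal R$ be the class of all such $r$ with $\mathcal C(W)\le\rho$. The case $k=0$ in B.1 gives $|r|\le\sqrt d\,\rho(e^t-1)\le H$.

*The branches.* Let $\mathcal H_\tau$ consist of all functions $w^\top z_l$ generated by (4), with arbitrary $l$ and $\beta_{r,j}$, subject to $\|w\|\le1$, $\|W_0\|_F\le1$ and $t_l\le\tau$. They are bounded by $\sqrt d\,e^\tau$. For a fixed sample, define the nondecreasing functions
$$\Phi(\tau)=\sup_{g\in\mathcal H_\tau}\Big|\sum_i\xi_ig(x^i)\Big|,\qquad\Psi(\tau)=\sup_{g\in\mathcal H_\tau,\ \beta\in\mathbb R}\Big|\sum_i\xi_i\sigma_\beta(g(x^i))\Big|,$$
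and put $I(\tau)=\int_0^\tau\mathbb E\Psi$.

By (4) and (5), $\Phi(\tau)\le\|\sum_i\xi_ix^i\|+\int_0^\tau\Psi$, so $\mathbb E\Phi\le\sqrt{dn}+I$. In the definition of $\Psi$ we may restrict to $|\beta|\le\sqrt d\,e^\tau$. Contraction applied to $\sigma(g+\beta)$, with the term $\sigma(\beta)$ bounded separately, gives
$$\mathbb E\Psi(\tau)\le2\,\mathbb E\Phi(\tau)+3\sqrt{dn}\,e^\tau.$$
Thus $I'\le2I+5\sqrt{dn}\,e^\tau$ almost everywhere, and $I(t)\le5\sqrt{dn}\,te^{2t}$.

Dividing (4) by $\|W_0\|_F$ only rescales the $\beta_{r,j}$. Hence (5) gives $|\sum_i\xi_ir(x^i)|\le\rho\int_0^t\Psi$ for all $r\in\mathcal R$. We conclude that $\mathfrak R_n(\mathcal R)\le5H/\sqrt n$.

*The skip path.* By normalization and Lemma 4.1, all $d+1$ coefficients of $a$ lie in $[-2P,2P]$. Round them toward zero to multiples of $1/((d+1)n)$. This changes both risks by at most $1/n$, which the last term of the lemma absorbs. The rounded functions form a set $\mathcal A$ with $\log|\mathcal A|\le Cd\log(2dPn)$.

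Fix $a\in\mathcal A$, let $\delta'=\delta/(2|\mathcal A|)$, and let $\Omega=\{(x,y):\ell(ya(x))>2H\}$. Write $\ell_r=\ell(y(a+r))$.

The functions $\ell_r\mathbf 1_{\Omega^c}$ take values in $[0,3H]$. Contraction and uniform convergence give, for all $r\in\mathcal R$,
$$\mathbb E[\ell_r\mathbf 1_{\Omega^c}]\le\hat{\mathbb E}[\ell_r\mathbf 1_{\Omega^c}]+CH\sqrt{\iota/n}.$$

The variable $Z=\ell(ya)\mathbf 1_\Omega$ is at most $C\min\{\Lambda,dP\}$. Since $|r|\le H$, it satisfies $Z/2\le\ell_r\mathbf 1_\Omega\le3Z/2$ for every $r$. Chernoff's bound for this single variable gives
$$\mathbb E[\ell_r\mathbf 1_\Omega]\le6\,\hat{\mathbb E}[\ell_r\mathbf 1_\Omega]+C\min\{\Lambda,dP\}\,\iota/n.$$
Add the two inequalities and take a union bound over $\mathcal A$. ∎

### B.5 Proofs of Lemmas 4.5 and 4.6: sparsification and parallel evaluation

A *formula* is a tree whose leaves are variables $x_i$ or constants in $[-1,1]$, and whose gates are $a+b$, $(a+b)/2$, $-a$ and $\sigma(a)$. We need two technical lemmas, proved in Appendix C.

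**Lemma B.1.** For $g\in\mathcal G_k$ and every integer $j\ge0$, there is a random formula $Y_{k,j}[g]$ of depth at most $5j+5k+1$ such that, for every $x$ in the cube,
$$\big(\mathbb E|Y_{k,j}[g](x)-g(x)|^2\big)^{1/2}\le7^k2^{-j}.$$
Every path from a variable to the root contains exactly $k$ gates $\sigma$.

**Lemma B.2.** Let $Y$ be a formula of depth $\Delta$ whose constants are multiples of $2^{-p}$. Then $\mathbf 1[Y(x)>0]$ is computed by a circuit of depth at most $C(\Delta+p+1)$.

*Proof of Lemma 4.5.* Use Lemma B.1 with $j=\lceil\log_2(7^k/\eta)\rceil$, and let $\Delta=5j+5k+1$. Replace each subformula without variables by its value. Place each remaining gate $\sigma$ in layer $i$ if exactly $k-i$ such gates lie above it.

The input of a gate in layer $i$ is an affine function of layer $i-1$, where layer 0 is $x$. The output is an affine function of layer $k$. All widths and linear coefficients are bounded by the number of leaves, which is at most $2^\Delta\le(2^k/\eta)^C$. ∎

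*Proof of Lemma 4.6.* If $|f_W(0)|>P$, then $f_W$ has constant sign and there is nothing to prove. Otherwise put $K=t+\log(2d\lambda/\eta)$. Since $\rho\le\lambda e^t$, we have $P\le e^{2K}$. Also $T_k(t)\le2^{-k}e^{2t}$.

We can therefore make the following choices in order.

1. Choose $k=O(K)$ so that the error in Lemma 4.1 is at most $\eta/6$, and let $g\in\mathcal G_k$ be the function that lemma provides.
2. Choose $j=O(K)$ with $P\,7^k2^{-j}\le\eta/6$. The formula $Y_{k,j}[g]+f_W(0)/P$ has depth at most some $\Delta=O(K)$.
3. Round its constants to multiples of $2^{-p}$, where $p=O(K)$ and $P\,2^{\Delta-p}\le\eta/6$. Each gate at most doubles the largest error in its inputs, so the value changes by at most $2^{\Delta-p}$.

The resulting formula $Y$ satisfies $\mathbb E|PY(x)-f_W(x)|\le\eta/2$. If $|f_W(x)|\ge1/2$, Markov's inequality shows that the signs of $Y(x)$ and $f_W(x)$ differ with probability at most $\eta$. Lemma B.2 completes the proof. ∎

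## Appendix C: Proofs of Technical Lemmas

### C.1 Proof of Lemma B.1: multilevel sampling

We use induction on $k$. A function in $\mathcal G_0$ is the expectation of a random signed variable $\pm x_i$. Averaging $4^j$ independent draws gives depth at most $2j+1$ and error at most $2^{-j}$.

For $k\ge1$, write $g=\mathbb E[s\,\sigma_\beta\circ g']$ for a finitely supported random triple $(s,\beta,g')$ in $\{\pm1\}\times[-1,1]\times\mathcal G_{k-1}$. Set $Y_{k-1,-1}[g']=0$. This obeys the error bound with $j=-1$, because $|g'|\le1$.

For $0\le i\le j$, generate $Z_i$ by drawing a triple, then drawing the two formulas in
$$Z_i=s\Big(\sigma\big(Y_{k-1,i}[g']+\beta\big)-\sigma\big(Y_{k-1,i-1}[g']+\beta\big)\Big).$$
Let $\bar Z_i$ be the average of $16^{j-i}$ independent copies of $Z_i$, and define
$$Y_{k,j}[g]=\big(\cdots(\bar Z_0+\bar Z_1)+\cdots\big)+\bar Z_j.$$

*Error.* Fix $x$ and let $\kappa=7^{k-1}$. The expectations telescope to $\mathbb E[s\,\sigma_\beta(Y_{k-1,j}[g'])]$, which differs from $g$ by at most $\kappa2^{-j}$.

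Both formulas inside $Z_i$ approximate the same $g'$, so $\|Z_i\|_{L^2}\le3\kappa2^{-i}$. The standard deviation of $\bar Z_i$ is then at most
$$3\kappa2^{-i}4^{-(j-i)}=3\kappa2^{-j}2^{-(j-i)}.$$
These sum to at most $6\kappa2^{-j}$. The total error is at most $7\kappa2^{-j}$.

*Depth.* Forming $Z_i$ adds four levels: the shift, the gate $\sigma$, one negation and one addition. The sign $s$ only decides which term is negated. Averaging adds $4(j-i)$ levels, and the final sum adds at most $j-i+1$. The depth is thus at most
$$\max_i\big\{5i+5(k-1)+1+4+4(j-i)+(j-i+1)\big\}=5j+5k+1.$$
Each path from a variable gains exactly one gate $\sigma$. ∎

### C.2 Proof of Lemma B.2: evaluation with signed digits

All gates are positively homogeneous, so the factors $1/2$ can be moved to the leaves. Hence $2^{p+\Delta}Y$ is computed by a tree of the same depth with gates $a+b$, $-a$ and $\sigma(a)$. Its leaves are integers of magnitude at most $2^{p+\Delta}$, each depending on at most one input bit.

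Represent integers as $\sum_{i=0}^Na_i4^i$, with digits $a_i\in\{-3,\dots,3\}$ and $N=p+2\Delta+1$. The gates act as follows.

- *Negation* acts on each digit separately.
- *Addition.* Write $a_i+b_i=4c_{i+1}+r_i$ with $|c_{i+1}|\le1$ and $|r_i|\le2$, and set $c_0=0$. Digit $i$ of the sum is $r_i+c_i\in\{-3,\dots,3\}$. It depends only on positions $i$ and $i-1$ of the operands. The length grows by at most one, so no overflow occurs.
- *ReLU.* Since $3\sum_{i'<i}4^{i'}<4^i$, a number has the sign of its leading nonzero digit. Let $q_i\in\{-,0,+\}$ be the sign of the leading nonzero digit among positions $i$ and above, with $q_i=0$ if there is none. Then $q_i$ is a function of $q_{i+1}$ and $a_i$. Output digit $i$ is $a_i$ if $q_i=+$, and zero otherwise.

Each digit and each state is a function of a bounded number of bits. At a node of height $h$, assign digit $i$ the time $3h+N-i$ and state $q_i$ the time $3h+N-i-1$. By the rules above, every quantity depends only on quantities with strictly smaller times. All of them are therefore computed in depth $O(\Delta+N)$.

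Finally, place one more ReLU above the root. Its state $q_0$ equals $+$ exactly when $Y(x)>0$. ∎
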